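\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\begin{center}
{\bf\Large The Number of Cells Needed for Piecewise-Constant Controls to Approximate the Set of Trajectories of a Urysohn Type System}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{3mm}

\textbf{Abstract.} We consider control-affine systems described by a Urysohn type integral equation, with controls from a ball of $L_2$. The equation satisfies a contraction condition, and its data are bounded and merely measurable in the spatial variables. As functions of the state $x\in\R^n$, the data belong to a given convex symmetric class $\G$ of uniformly bounded and uniformly Lipschitz functions which contains a nonzero constant. The controls are replaced by functions constant on the cells of one measurable partition, which may be adapted to the system. We prove that the worst-case Hausdorff error of the best partition with $N$ cells equals, up to constant factors, the Rademacher complexity of $\G$ at sample size $\lceil\ln N\rceil$. For the class of all bounded Lipschitz nonlinearities, the logarithm of the number of cells needed for accuracy $\varepsilon$ therefore has the exact order $\varepsilon^{-2}$ if $n=1$, $\varepsilon^{-2}\ln(1/\varepsilon)$ if $n=2$, and $\varepsilon^{-n}$ if $n\geq3$. The dimension of the partitioned domain plays no role. The main tool is a weak regularity lemma for nonlinear integral operators.

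\section{Introduction}

The set of trajectories of a control system records everything that can be achieved with the available control resource. To compute it, one usually divides the domain of the controls into cells and keeps only the controls that are constant on each cell. The resulting approximation is internal, since it consists of true trajectories. The number of cells determines the number of scalar control parameters that remain.

For ordinary differential equations, approximations by piecewise-constant controls are well studied (see, e.g., \cite{bou}, \cite{gus}). For integral operators and integral equations with an integral constraint on the controls they are developed in \cite{hus1} -- \cite{hhg}. In particular, N.~Huseyin, A.~Huseyin and Kh.G.~Guseinov \cite{hhg} treat a Urysohn type system whose kernels are Lipschitz in the state and only measurable in the spatial variables. They prove that finitely many piecewise-constant controls on a sufficiently fine partition approximate the set of $L_2$ trajectories with any prescribed accuracy. The required fineness comes from a compactness argument, which gives no estimate of the number of cells.

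At first sight no such estimate should exist. The kernels have no spatial smoothness, and every partition fixed in advance fails completely for some system (Remark \ref{rem}). However, the cells in \cite{hhg} are measurable sets of arbitrary shape, so they can be adapted to the system. This suggests a question: \emph{how many cells are needed if the partition is chosen in the best way, and which features of the system determine this number?}

For bounded linear kernels a related question belongs to graph theory. The weak regularity lemma of Frieze and Kannan \cite{fk} approximates such a kernel within $\varepsilon$ in the cut norm by a step kernel with $\exp(O(\varepsilon^{-2}))$ steps, and Conlon and Fox \cite{cf} showed that this order is optimal. There are spectral versions, and versions for kernels with values in spaces of measures or in Banach spaces (see \cite{sze} -- \cite{adw}). Compactness theorems for state-dependent kernels and for nonlinear coupled maps were obtained recently in \cite{acc}, \cite{st}. A state-dependent kernel can be treated by applying a linear lemma at every node of an $\varepsilon$-net of a ball in $\R^n$, but this puts $\varepsilon^{-n-2}$ in the exponent. As far as we know, the true number of cells for nonlinear kernels has not been determined.

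The present paper answers the question for the systems of \cite{hhg} with bounded data. Suppose that, as functions of the state, the data belong to a fixed multiple of a class $\G$ as in Definition \ref{def:class}, and let $R_M$ be the Rademacher complexity of $\G$ at sample size $M$. We prove that the worst-case error of the best partition with $N$ cells has the exact order $R_{\lceil\ln N\rceil}$ (Theorem \ref{th:main}). For Lipschitz nonlinearities this is the optimal matching rate for $\lceil\ln N\rceil$ random points in $\R^n$ (see \cite{akt}, \cite{bl}). Hence the number $N(\varepsilon)$ of cells needed in the worst case satisfies
\begin{equation}\label{eq:intro}
\ln N(\varepsilon)\asymp
\begin{cases}
\varepsilon^{-2}, & n=1,\\
\varepsilon^{-2}\ln(1/\varepsilon), & n=2,\\
\varepsilon^{-n}, & n\geq3,
\end{cases}
\qquad \varepsilon\to0,
\end{equation}
where $\asymp$ denotes two-sided estimates with constant factors. Thus the cost of partitioning the domain is governed by the dimension of the state space, and the dimension of the domain does not enter.

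The proofs use several known ideas. The upper estimate relies on an entropy theorem of Rudelson and Vershynin \cite{rv}, and on the bound for the shattering dimension by the Rademacher complexity that is familiar in learning theory (see, e.g., \cite{sst}). Separation arguments were applied to regularity lemmas in \cite{gow}, \cite{ttv}, and the removal of randomization by Lyapunov's theorem goes back to \cite{dww}. The lower estimate labels the points of the domain by sign vectors, as does the example of Conlon and Fox in the form given in \cite{ckkn}.

Section 2 contains the conditions on the system and the auxiliary propositions, including the nonlinear regularity lemma (Proposition \ref{pr:reg}). In Section 3 the main result is stated, its upper and lower estimates are proved (Theorems \ref{th:up} and \ref{th:low}), and the orders for Lipschitz and H\"older classes are derived (Theorem \ref{th:rates}).

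\section{Description of the Class of Systems}

We study the control system
\begin{equation}\label{eq:sys}
x(\xi)=f(\xi,x(\xi))+\lambda\int_E\big[K_1(\xi,s,x(s))+K_2(\xi,s,x(s))u(s)\big]\,ds,\qquad \|u\|_2\leq\rho .
\end{equation}
Here $E\subset\R^k$ is a compact set of positive Lebesgue measure $\mu(E)$, $x(\xi)\in\R^n$ is the state and $u(s)\in\R^m$ is the control. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L_p$ norm, and $h_2$ for the Hausdorff distance in $L_2(E;\R^n)$. After dilating $E$, rescaling $u$ and absorbing constants into the kernels, we assume throughout that
\[
\mu(E)=\lambda=\rho=1 .
\]
This multiplies all distances between trajectories by one constant. The set of admissible controls is then the closed unit ball $V$ of $L_2(E;\R^m)$.

Let $D$ be the closed unit ball of $\R^n$ and let $\pi:\R^n\to D$ be the nearest point projection. Denote by $\Lip$ the set of all $1$-Lipschitz functions $g:D\to[-1,1]$. It is compact in $C(D)$. Every $g\in\Lip$ is extended to $\R^n$ by $g(x)=g(\pi x)$, which preserves the Lipschitz constant.

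\begin{definition}\label{def:class}
A class of nonlinearities is a closed convex set $\G\subset\Lip$ such that $\G=-\G$ and the constant function $1$ belongs to $\G$.
\end{definition}

For such a class and $L>0$, we denote by $\Sys(\G,L)$ the set of systems \eqref{eq:sys} that satisfy the following conditions.

\vspace{1mm}

\textbf{2.A.} For each $x\in\R^n$ the functions $f(\cdot,x)$, $K_1(\cdot,\cdot,x)$ and $K_2(\cdot,\cdot,x)$, with values in $\R^n$, $\R^n$ and $\R^{n\times m}$, are measurable.

\vspace{1mm}

\textbf{2.B.} For almost all $(\xi,s)$ the maps $f(\xi,\cdot)$, $K_1(\xi,s,\cdot)$ and $K_2(\xi,s,\cdot)$ are Lipschitz with constants $\kappa_0$, $\gamma_1(\xi,s)$ and $\kappa_2$, and
\[
6(\kappa_0^2+\kappa_1^2+\kappa_2^2)<1,\qquad\text{where }\kappa_1=\|\gamma_1\|_2 .
\]

\textbf{2.C.} For almost all $(\xi,s)$ every scalar entry of $f(\xi,\cdot)$, $K_1(\xi,s,\cdot)$ and $K_2(\xi,s,\cdot)$ belongs to $L\G$.

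\vspace{1mm}

The hypotheses of \cite{hhg} are 2.A, 2.B and the square integrability of the data at $x=0$. The last of these follows from 2.C. Let $\Phi(x,u)$ denote the right-hand side of the equation in \eqref{eq:sys}. A trajectory generated by $u\in V$ is a solution $x\in L_2(E;\R^n)$ of $x=\Phi(x,u)$. Its existence and uniqueness are known \cite{hus3}; we recall the argument because we need the accompanying estimate.

\begin{proposition}\label{pr:stab}
Let 2.A and 2.B hold and let the data be square integrable at $x=0$. Then each $u\in V$ generates exactly one trajectory $x_u$, and for $u,v\in V$
\begin{equation}\label{eq:stab}
\|x_u-x_v\|_2\leq4\Big\|\int_EK_2(\cdot,s,x_u(s))\,(u(s)-v(s))\,ds\Big\|_2 .
\end{equation}
\end{proposition}

\begin{proof}
By the Cauchy--Schwarz inequality, $\Phi(\cdot,u)$ is Lipschitz on $L_2$ with constant $q=\kappa_0+\kappa_1+\kappa_2<1/\sqrt2$. So it has a unique fixed point, and
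\[
\|x_u-x_v\|_2\leq\|\Phi(x_u,u)-\Phi(x_u,v)\|_2+q\|x_u-x_v\|_2 .
\]
It remains to note that $(1-q)^{-1}<4$.
\end{proof}

The set of trajectories is $Z=\{x_u:u\in V\}$. The next proposition shows that the class $\G=\Lip$ covers all systems of \cite{hhg} with bounded data.

\begin{proposition}\label{pr:bdd}
Let 2.A and 2.B hold, and let $f(\cdot,0)$, $K_1(\cdot,\cdot,0)$, $K_2(\cdot,\cdot,0)$ and $\gamma_1$ be essentially bounded in norm by $B\geq1$. Put $B_*=6B+24B(B+1)$. Then there is a system in $\Sys(\Lip,2B)$ in which every $u\in V$ generates the trajectory $x_u/B_*$.
\end{proposition}

\begin{proof}
We have $\|x_u\|_2\leq4\|\Phi(0,u)\|_2\leq12B$. The equation gives $(1-\kappa_0)\|x_u(\xi)\|\leq3B+(B+1)\|x_u\|_2$, so $\|x_u(\xi)\|\leq B_*$ almost everywhere. Replace $f(\xi,x)$ by $f(\xi,B_*\pi x)/B_*$, and do the same with $K_1$ and $K_2$. The Lipschitz constants do not increase, the new entries lie in $2B\,\Lip$, and $x_u/B_*$ solves the new equation.
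\end{proof}

Let $\tau_1,\tau_2,\ldots$ be independent random signs, each equal to $\pm1$ with probability $1/2$. The (worst-case) Rademacher complexity of $\G$ at sample size $M$ is
\begin{equation}\label{eq:rad}
R_M=R_M(\G)=\frac1M\max_{z_1,\ldots,z_M\in D}\ \Ex\max_{g\in\G}\sum_{a=1}^M\tau_ag(z_a).
\end{equation}
The points $z_a$ may coincide. The maxima are attained by compactness.

\begin{proposition}\label{pr:rad}
For every class of nonlinearities and every integer $M\geq1$:

(i) $(3M)^{-1/2}\leq R_M\leq1$;

(ii) the sequence $MR_M$ is nondecreasing, and $R_{2M}\leq R_M$;

(iii) if $d\leq M$, $z_1,\ldots,z_d\in\R^n$ and $w\in\R^d$, then
\begin{equation}\label{eq:weight}
\Ex\max_{g\in\G}\sum_{a=1}^d\tau_aw_ag(z_a)\leq4R_M\sqrt M\,\|w\| .
\end{equation}
\end{proposition}

\begin{proof}
A sum $S$ of $l$ independent signs satisfies $\Ex S^2=l$ and $\Ex S^4\leq3l^2$. H\"older's inequality gives $\Ex|S|\geq\sqrt{l/3}$. Since $\pm1\in\G$ and $|g|\leq1$ for $g\in\G$, (i) follows. The first claim of (ii) follows from Jensen's inequality applied to the last sign, and the second from the subadditivity of the maximum.

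Denote the left-hand side of \eqref{eq:weight} by $\Psi(w)$. This function is convex, positively homogeneous and even in each variable, so it is nondecreasing in each $|w_a|$. We may assume that all $w_a>0$ and $\|w\|^2=M$. Put $l_a=\lceil w_a^2\rceil$, so that $\sum_al_a\leq2M$. Form a sample in which $\pi z_a$ is repeated $l_a$ times, and let $S_a$ be the sum of the signs attached to these copies. The $S_a$ are independent and symmetric, and $\Ex|S_a|\geq w_a/\sqrt3$. By monotonicity, Jensen's inequality and (ii),
\[
\frac{\Psi(w)}{\sqrt3}\leq\Ex\Psi(|S_1|,\ldots,|S_d|)=\Ex\max_{g\in\G}\sum_aS_ag(z_a)\leq2MR_{2M}\leq2MR_M .
\]
Since $2\sqrt3<4$, this proves (iii).
\end{proof}

Let $\mathcal F$ be a family of real functions on a finite set $\Theta$. A set $\Theta'\subset\Theta$ is \emph{$t$-shattered} by $\mathcal F$ if there is a function $h$ on $\Theta'$ with the following property: for every $\Theta''\subset\Theta'$ some $F\in\mathcal F$ satisfies $F\geq h+t$ on $\Theta''$ and $F\leq h$ on $\Theta'\setminus\Theta''$. Let $\mathrm{vc}(\mathcal F,t)$ be the largest cardinality of a $t$-shattered set. We need the entropy bound of \cite[Section 6]{rv} for polynomially decaying combinatorial dimension, with decay exponent $1$.

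\begin{theorem}[Rudelson and Vershynin \cite{rv}]\label{th:rv}
There is an absolute constant $C_0$ with the following property. Let $t,M>0$, and suppose that $\mathrm{vc}(\mathcal F,bt)\leq M/b$ for all $b\geq1$. Then, for every probability measure $\nu$ on $\Theta$, any subset of $\mathcal F$ with pairwise $L_2(\nu)$ distances at least $C_0t$ has at most $e^{C_0M}$ elements.
\end{theorem}

\begin{definition}
A partition of a measurable set $A$ with $\mu(A)>0$ is a finite family $\Gamma$ of disjoint measurable sets of positive measure, called cells, whose union is $A$. The number of cells is $|\Gamma|$. The operator $P_\Gamma$ replaces a function on each cell by its mean over that cell.
\end{definition}

Null sets that arise in a construction are attached to one of the cells. The operator $P_\Gamma$ is the orthogonal projection onto the functions constant on the cells. In particular, $\|\theta-P_\Gamma\theta\|_2$ does not increase when $\Gamma$ is refined.

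We can now prove the regularity lemma. It provides one partition that serves all outputs of a nonlinear integral operator.

\begin{proposition}\label{pr:reg}
Let $A\subset E$ be measurable, $\mu(A)>0$. Let $G(\xi,s,x)$ be measurable in $(\xi,s)\in A\times E$ for each $x$, with $G(\xi,s,\cdot)\in\G$ for almost all $(\xi,s)$. Let $\mathcal T$ be the set of all functions
\begin{equation}\label{eq:out}
\theta(\xi)=\int_EG(\xi,s,y(s))\,v(s)\,ds,\qquad\xi\in A,
\end{equation}
where $y:E\to\R^n$ is measurable and $v$ is a scalar function with $\|v\|_2\leq1$. Then for every integer $M\geq1$ there is a partition $\Gamma$ of $A$ such that $\ln|\Gamma|\leq CM$ and
\[
\int_A|\theta-P_\Gamma\theta|^2\,d\xi\leq CR_M^2\,\mu(A)\qquad\text{for all }\theta\in\mathcal T .
\]
The constant $C$ depends only on $n$.
\end{proposition}

\begin{proof}
Write $R=R_M$, and let $\|\cdot\|_A$ be the norm of $L_2(A,\mu/\mu(A))$. The Borel $\sigma$-algebra of the compact metric space $\G$ is generated by point evaluations. Hence, after a change on a null set, $(\xi,s)\mapsto G(\xi,s,\cdot)$ is a Borel map into $\G$. Each $\theta\in\mathcal T$ is then defined everywhere on $A$, is measurable, and satisfies $|\theta|\leq1$.

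\emph{Step 1. Reduction to finitely many outputs.} Choose an $R$-net $z_1,\ldots,z_J$ of $D$ with $J\leq(3/R)^n$, and put
\[
(Hw)(\xi)=\sum_{j=1}^J\int_EG(\xi,s,z_j)w_j(s)\,ds,\qquad w\in L_2(E;\R^J).
\]
Replacing $y(s)$ in \eqref{eq:out} by the first net point within distance $R$ of $\pi y(s)$, we see that each $\theta\in\mathcal T$ is within $R$ of some $Hw$ with $\|w\|_2\leq1$. The squared Hilbert--Schmidt norm of $H$ is at most $J$, so at most $J/R^2$ of its singular values exceed $R$. Therefore $\mathcal T$ lies within distance $2R$ of a subspace of dimension at most $J/R^2$.

Let $\Theta$ be a maximal subset of $\mathcal T$ with pairwise distances at least $5R$. The projections of its elements onto this subspace lie in the unit ball and are $R$-separated. Comparison of volumes gives
\begin{equation}\label{eq:theta}
\ln|\Theta|\leq JR^{-2}\ln(3/R)\leq(3/R)^{n+3}.
\end{equation}
By maximality, $\Theta$ is a $5R$-net of $\mathcal T$.

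\emph{Step 2. A partition that is good on average.} Each $\xi\in A$ defines a function $F_\xi(\theta)=\theta(\xi)$ on $\Theta$. Put $\mathcal F=\{F_\xi:\xi\in A\}$. Suppose that $d\leq M$ elements $\theta_1,\ldots,\theta_d$ are $t$-shattered by $\mathcal F$, and let $\theta_a$ correspond to $(y_a,v_a)$ in \eqref{eq:out}. For each choice of signs there is $\xi$ such that $\tau_a(\theta_a(\xi)-h(\theta_a)-t/2)\geq t/2$ for all $a$. Summing over $a$, taking expectations and using \eqref{eq:weight}, we obtain
\begin{align*}
\frac{dt}2&\leq\Ex\sup_{\xi\in A}\sum_{a=1}^d\tau_a\theta_a(\xi)
\leq\int_E\Ex\max_{g\in\G}\sum_{a=1}^d\tau_av_a(s)g(y_a(s))\,ds\\
&\leq4R\sqrt M\int_E\Big(\sum_{a=1}^dv_a(s)^2\Big)^{1/2}ds\leq4R\sqrt{Md}.
\end{align*}
Thus $d\leq64MR^2/t^2$. For $t=9Rb$ with $b\geq1$ this gives $d<M/b\leq M$. Subsets of shattered sets are shattered, so no set with $M$ or more elements is $9Rb$-shattered. Hence $\mathrm{vc}(\mathcal F,9Rb)\leq M/b$ for all $b\geq1$.

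Put $C_1=9C_0$ and let $\nu$ be a probability measure on $\Theta$. By Theorem \ref{th:rv}, $\mathcal F$ has a $C_1R$-net $F_{\xi_1},\ldots,F_{\xi_l}$ in $L_2(\nu)$ with $l\leq e^{C_0M}$. Let $i(\xi)$ be the first index $i$ for which $F_{\xi_i}$ is within $C_1R$ of $F_\xi$. The level sets of $i(\cdot)$ are measurable and give a partition $\Gamma_\nu$. The function $\xi\mapsto\theta(\xi_{i(\xi)})$ is constant on these sets, so
\begin{equation}\label{eq:avg}
\sum_{\theta\in\Theta}\nu(\theta)\|\theta-P_{\Gamma_\nu}\theta\|_A^2\leq C_1^2R^2,\qquad|\Gamma_\nu|\leq e^{C_0M}.
\end{equation}

\emph{Step 3. A short list of partitions.} To each partition $\Gamma$ of $A$ with at most $e^{C_0M}$ cells assign the vector $(\|\theta-P_\Gamma\theta\|_A^2)_{\theta\in\Theta}\in[0,1]^\Theta$. The convex hull of these vectors meets the open convex set $(-\infty,2C_1^2R^2)^\Theta$. Otherwise some nonzero linear functional would separate the two sets. Being bounded above on the second set, it would have nonnegative coefficients, and after normalization it would be a probability measure $\nu$ violating \eqref{eq:avg}.

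So there is a random partition $\Gamma$, taking finitely many values and having at most $e^{C_0M}$ cells, with $\Ex\|\theta-P_\Gamma\theta\|_A^2<2C_1^2R^2$ for every $\theta\in\Theta$. Take $I=\lceil R^{-4}\ln(2|\Theta|)\rceil$ independent copies of it. By Hoeffding's inequality, for a fixed $\theta$ the sample mean exceeds the expectation by more than $R^2$ with probability at most $e^{-2IR^4}<1/|\Theta|$. Hence there are partitions $\Gamma_1,\ldots,\Gamma_I$, each with at most $e^{C_0M}$ cells, such that
\begin{equation}\label{eq:list}
\frac1I\sum_{i=1}^I\|\theta-P_{\Gamma_i}\theta\|_A^2\leq(2C_1^2+1)R^2\qquad\text{for all }\theta\in\Theta .
\end{equation}
By \eqref{eq:theta} and Proposition \ref{pr:rad}(i), $I\leq CM^{(n+7)/2}$.

\emph{Step 4. One partition.} The common refinement of the $\Gamma_i$ may be too large, so we use each $\Gamma_i$ only on a part of $A$. The vector measure
\[
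Q\mapsto\Big(\int_Q|\theta-P_{\Gamma_i}\theta|^2\,d\xi\Big)_{\theta\in\Theta,\ i\leq I}
\]
is finite-dimensional and nonatomic. By Lyapunov's convexity theorem, $A$ splits into measurable sets $A_1,\ldots,A_I$, each of which carries exactly the fraction $1/I$ of this measure. Let $\Gamma$ consist of the sets $A_i\cap Q$, where $Q\in\Gamma_i$ and $i\leq I$. Then $\ln|\Gamma|\leq\ln I+C_0M\leq CM$.

For $\theta\in\Theta$, the function equal to $P_{\Gamma_i}\theta$ on each $A_i$ is constant on the cells of $\Gamma$. Its squared distance from $\theta$ equals the left-hand side of \eqref{eq:list}. Since $\Theta$ is a $5R$-net of $\mathcal T$, it follows that $\|\theta-P_\Gamma\theta\|_A\leq\big(5+(2C_1^2+1)^{1/2}\big)R$ for all $\theta\in\mathcal T$.
\end{proof}

\section{Optimal Approximation of the Set of Trajectories}

For a partition $\Gamma$ of $E$, let $V^\Gamma$ be the set of controls from $V$ that are constant on its cells, and put $Z^\Gamma=\{x_u:u\in V^\Gamma\}$. The error of the best partition with at most $N$ cells for a system $\Sigma$ is
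\[
e_N(\Sigma)=\inf_{|\Gamma|\leq N}h_2(Z,Z^\Gamma).
\]

We also recall the finite sets introduced in \cite{hhg}. Let $\Lambda$ be a uniform grid on $[0,\alpha]$ with step $\delta$, containing both endpoints, and let $S_\sigma$ be a finite $\sigma$-net of the unit sphere of $\R^m$. Consider the controls from $V^\Gamma$ all of whose values have the form $rb$ with $r\in\Lambda$ and $b\in S_\sigma$. Their trajectories form a finite set $Z^{\alpha,\Gamma,\Lambda,\sigma}\subset Z^\Gamma$.

\begin{theorem}\label{th:main}
Let $\G$ be a class of nonlinearities and $L\geq2$. Then for every integer $N\geq2$
\[
2^{-14}R_{\lceil\ln N\rceil}(\G)\leq\sup_{\Sigma\in\Sys(\G,L)}e_N(\Sigma)\leq C\,R_{\lceil\ln N\rceil}(\G),
\]
where $C$ depends only on $n$, $m$ and $L$.
\end{theorem}

The two inequalities are contained in the next two theorems.

\begin{theorem}\label{th:up}
For every system in $\Sys(\G,L)$ and every integer $N\geq2$ there is a partition $\Gamma$ of $E$ with $|\Gamma|\leq N$ such that
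\begin{equation}\label{eq:up}
\|x_u-P_\Gamma x_u\|_2+\|x_u-x_{P_\Gamma u}\|_2\leq CR_{\lceil\ln N\rceil}\qquad\text{for all }u\in V.
\end{equation}
In particular, $h_2(Z,Z^\Gamma)\leq CR_{\lceil\ln N\rceil}$. Moreover, for all $\alpha$, $\Lambda$ and $S_\sigma$ as above,
\begin{equation}\label{eq:fin}
h_2(Z,Z^{\alpha,\Gamma,\Lambda,\sigma})\leq C\big(R_{\lceil\ln N\rceil}+\alpha^{-1}+\delta+\sigma\big).
\end{equation}
The constant $C$ depends only on $n$, $m$ and $L$.
\end{theorem}

\begin{proof}
In this proof $C$ denotes various constants depending only on $n$, $m$ and $L$. Condition 2.C gives $\|x_u\|_2\leq C$ for all $u\in V$.

\emph{Step 1. Partitions for the states.} We construct successive refinements $\Gamma_0=\{E\},\Gamma_1,\Gamma_2,\ldots$ such that, with $P_j=P_{\Gamma_j}$,
\begin{equation}\label{eq:states}
\ln|\Gamma_j|\leq C2^j,\qquad d_j:=\sup_{u\in V}\|x_u-P_jx_u\|_2\leq CR_{2^j}.
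\end{equation}
Suppose that $\Gamma_{j-1}$ is given. On each cell $A\in\Gamma_{j-1}$ apply Proposition \ref{pr:reg} with $M=2^j$ to each of the $n(m+2)$ entries of $f/L$, $K_1/L$ and $K_2/L$. Here $f$ is regarded as a kernel independent of $s$. Divide $A$ by the common refinement of the resulting partitions. This defines $\Gamma_j$. We have $\ln|\Gamma_j|\leq\ln|\Gamma_{j-1}|+C2^j$, and summation gives the first bound in \eqref{eq:states}.

For $u\in V$ put
\[
\tilde x(\xi)=f\big(\xi,(P_{j-1}x_u)(\xi)\big)+\int_E\big[K_1(\xi,s,x_u(s))+K_2(\xi,s,x_u(s))u(s)\big]\,ds .
\]
Then $\|x_u-\tilde x\|_2\leq\kappa_0d_{j-1}$. On a cell $A\in\Gamma_{j-1}$ the function $P_{j-1}x_u$ equals a constant vector $z_A$. So on $A$ each coordinate of $\tilde x/L$ is a sum of $m+2$ functions of the form \eqref{eq:out}. The corresponding pairs $(y,v)$ are $(z_A,1)$ for $f$, $(x_u,1)$ for $K_1$, and $(x_u,u^l)$, $l\leq m$, for $K_2$, where $u^l$ are the coordinates of $u$. Summing the estimates of Proposition \ref{pr:reg} over the cells $A$, we get $\|\tilde x-P_j\tilde x\|_2\leq CR_{2^j}$. Consequently $d_j\leq\kappa_0d_{j-1}+CR_{2^j}$.

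Proposition \ref{pr:rad}(ii) gives $R_{2^{j-1}}\leq2R_{2^j}$, so
\[
\frac{d_j}{R_{2^j}}\leq2\kappa_0\,\frac{d_{j-1}}{R_{2^{j-1}}}+C .
\]
Since $2\kappa_0<2/\sqrt6<1$, $d_0\leq C$ and $R_1=1$, the second bound in \eqref{eq:states} follows.

\emph{Step 2. Partitions for the controls.} On each cell $A\in\Gamma_j$ apply Proposition \ref{pr:reg} with $M=2^j$ to the $nm$ entries of $K_2/L$, now with the roles of $\xi$ and $s$ exchanged. Thus $s\in A$, and the integration is over $\xi\in E$. Taking common refinements, we obtain a refinement $\Gamma_j'$ of $\Gamma_j$ with $\ln|\Gamma_j'|\leq C_22^j$, where $C_2=C_2(n,m,L)\geq1$. Put $P=P_{\Gamma_j'}$.

Let $u\in V$ and $\varphi\in L_2(E;\R^n)$ with $\|\varphi\|_2\leq1$. Define
\[
\psi(s)=\int_EK_2(\xi,s,x_u(s))^T\varphi(\xi)\,d\xi,\qquad
\tilde\psi(s)=\int_EK_2\big(\xi,s,(P_jx_u)(s)\big)^T\varphi(\xi)\,d\xi .
\]
Then $\|\psi-\tilde\psi\|_2\leq\kappa_2d_j$. On a cell of $\Gamma_j$ the state argument in $\tilde\psi$ is constant. Hence on this cell each coordinate of $\tilde\psi/L$ is a sum of $n$ functions of the form \eqref{eq:out} for the exchanged kernels. It follows that $\|\tilde\psi-P\tilde\psi\|_2\leq CR_{2^j}$, and by \eqref{eq:states} also $\|\psi-P\psi\|_2\leq CR_{2^j}$. Since $P$ is self-adjoint,
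\[
\Big\langle\varphi,\int_EK_2(\cdot,s,x_u(s))(u-Pu)(s)\,ds\Big\rangle=\langle\psi-P\psi,u\rangle\leq CR_{2^j}.
\]
We take the supremum over $\varphi$ and apply \eqref{eq:stab} with $v=Pu\in V$. Together with \eqref{eq:states}, this gives
\begin{equation}\label{eq:dyadic}
\|x_u-Px_u\|_2+\|x_u-x_{Pu}\|_2\leq CR_{2^j}\qquad\text{for all }u\in V.
\end{equation}

Now put $M=\lceil\ln N\rceil$. If $\ln N<C_2$, then $R_M\geq(3C_2+3)^{-1/2}$, and \eqref{eq:up} holds for $\Gamma=\{E\}$. Otherwise take the largest $j$ with $C_22^j\leq\ln N$ and put $\Gamma=\Gamma_j'$. Then $|\Gamma|\leq N$ and $2^j\leq M\leq3C_22^j$. Proposition \ref{pr:rad}(ii) gives $R_{2^j}\leq3C_2R_M$, so \eqref{eq:dyadic} implies \eqref{eq:up}. The bound for $h_2(Z,Z^\Gamma)$ follows because $Z^\Gamma\subset Z$.

\emph{Step 3. Finitely many controls.} We round the values of $v\in V^\Gamma$ as in \cite{hhg}. On each cell, replace $\|v\|$ by the largest point of $\Lambda$ not exceeding it, and replace the direction of $v$ by a point of $S_\sigma$ within distance $\sigma$. Zero values are kept. The new control $v_*$ belongs to $V^\Gamma$, and pointwise
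\[
\|v-v_*\|\leq\max\{\|v\|-\alpha,0\}+\delta+\sigma\|v\|\leq\alpha^{-1}\|v\|^2+\delta+\sigma\|v\| .
\]
Hence $\|v-v_*\|_1\leq\alpha^{-1}+\delta+\sigma$. Since $K_2$ is bounded, \eqref{eq:stab} gives $\|x_v-x_{v_*}\|_2\leq C\|v-v_*\|_1$. This proves \eqref{eq:fin}.
\end{proof}

The lower estimate holds for all partitions and for all ways of choosing the approximating control. We prove it in a form that also applies to a single system.

\begin{theorem}\label{th:low}
Let $\G$ be a class of nonlinearities. Let $N_j\geq2$ be integers and $w_j\geq0$, $j=1,2,\ldots$, with $\sum_jw_j\leq1$. There is a system $\Sigma\in\Sys(\G,2)$ with $f=0$ and $K_1=0$ such that
\begin{equation}\label{eq:low}
e_{N_j}(\Sigma)\geq2^{-14}w_jR_{\lceil\ln N_j\rceil}\qquad\text{for all }j.
\end{equation}
In particular, there is one system $\Sigma\in\Sys(\G,2)$ such that, with an absolute constant $c>0$,
\begin{equation}\label{eq:single}
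e_N(\Sigma)\geq\frac{c\,R_M}{\ln^2(2M)},\qquad M=\lceil\ln N\rceil,\quad\text{for all }N\geq2 .
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $m=1$, since the other columns of $K_2$ can be set to zero. In the system below, one half of the control selects a state $z$. That state determines the sign pattern which the other half of the control has to match.

\emph{Step 1. Extremal functions.} Put $M_j=512\lceil\ln N_j\rceil$ and choose disjoint sets $I_j$ of positive integers with $|I_j|=M_j$. Let the points $z_a\in D$, $a\in I_j$, attain the maximum in \eqref{eq:rad} for $M=M_j$. For a sequence of signs $\tau$, choose $g^j_\tau\in\G$ which maximizes $\sum_{a\in I_j}\tau_ag(z_a)$ and depends only on $(\tau_a)_{a\in I_j}$. Put
\[
g_\tau=\sum_jw_jg_\tau^j\in\G,\qquad\phi_a(x)=\Ex\big[\tau_ag^j_\tau(x)\big],\qquad c_a=\phi_a(z_a)\quad(a\in I_j).
\]
Each $\phi_a$ is $1$-Lipschitz. By independence, $\Ex[\tau_ag_\tau]=w_j\phi_a$ for $a\in I_j$. Furthermore,
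\begin{equation}\label{eq:ca}
\sum_{a\in I_j}c_a=M_jR_{M_j},\qquad\Big(\sum_{a\in I_j}c_a^2\Big)^{1/2}\leq4R_{M_j}\sqrt{M_j}.
\end{equation}
The equality holds by the choice of $z_a$ and $g^j_\tau$. The inequality follows from \eqref{eq:weight} with weights $c_a$, because $\sum_{a\in I_j}c_a^2=\Ex\sum_{a\in I_j}\tau_ac_ag^j_\tau(z_a)$.

\emph{Step 2. The system.} Split $E$ into sets $E'$ and $E''$ of measure $1/2$. Since $\mu$ is nonatomic, there are measurable functions $\eta_a:E\to\{-1,1\}$, $a=1,2,\ldots$, which are independent symmetric signs on each of $E'$ and $E''$ with respect to the measure $2\mu$. Write $\eta(\xi)\eta(s)$ for the sequence $(\eta_a(\xi)\eta_a(s))_a$. Let $f=0$, $K_1=0$ and
\[
K_2(\xi,s,x)=
\begin{cases}
2\,(\eta_1(s),\ldots,\eta_n(s))^T, & \xi\in E',\ s\in E'',\\[1mm]
\frac13\,g_{\eta(\xi)\eta(s)}(x)\,(1,0,\ldots,0)^T, & \xi\in E'',\ s\in E',\\[1mm]
0 & \text{otherwise}.
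\end{cases}
\]
Conditions 2.A -- 2.C hold with $\kappa_0=\kappa_1=0$, $\kappa_2=1/3$ and $L=2$.

On $E'$ the trajectory $x_u$ equals the constant vector
\[
z(u)=2\int_{E''}(\eta_1(s),\ldots,\eta_n(s))^Tu(s)\,ds .
\]
Let $\chi_a$ equal $\eta_a$ on $E'$ and $0$ on $E''$. Put $\ell_a(x)=\int_{E''}x^1(\xi)\eta_a(\xi)\,d\xi$, where $x^1$ is the first coordinate of $x$. The functional $\ell_a$ has norm $1/\sqrt2$. For fixed $s$ and for $\xi$ uniformly distributed on $E''$, the sequence $\tau=\eta(\xi)\eta(s)$ consists of independent symmetric signs, and $\eta_a(\xi)=\tau_a\eta_a(s)$. Therefore Fubini's theorem gives
\begin{equation}\label{eq:ell}
\ell_a(x_u)=\frac{w_j}6\,\phi_a(z(u))\,\langle\chi_a,u\rangle,\qquad a\in I_j,\ u\in V.
\end{equation}
Let $u_a$ equal $\eta_a$ on $E'$ and $\sum_{i=1}^nz_a^i\eta_i$ on $E''$, where $z_a^i$ are the coordinates of $z_a$. Then
\[
\|u_a\|_2^2=\frac{1+\|z_a\|^2}2\leq1,\qquad z(u_a)=z_a,\qquad\ell_a(x_{u_a})=\frac{w_jc_a}{12}.
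\]

\emph{Step 3. A partition captures few sign patterns.} Fix $j$ and a partition $\Gamma$ with $|\Gamma|\leq N_j$. Put $p_a=\|P_\Gamma\chi_a\|_2\leq1/\sqrt2$. We use a standard entropy estimate. For $Q\in\Gamma$ let $b_Q$ be the mean of the vector $\chi=(\chi_a)_{a\in I_j}$ over $Q$. By Jensen's inequality and the bound $\cosh t\leq e^{t^2/2}$,
\[
e^{\|b_Q\|^2}\leq\frac1{\mu(Q)}\int_Ee^{b_Q\cdot\chi(s)}\,ds\leq\frac{e^{\|b_Q\|^2/2}}{\mu(Q)} .
\]
Hence
\begin{equation}\label{eq:ent}
\sum_{a\in I_j}p_a^2=\sum_{Q\in\Gamma}\mu(Q)\|b_Q\|^2\leq2\sum_{Q\in\Gamma}\mu(Q)\ln\frac1{\mu(Q)}\leq2\ln N_j\leq\frac{M_j}{256}.
\end{equation}

\emph{Step 4. The Hausdorff distance.} Let $h>h_2(Z,Z^\Gamma)$. For each $a\in I_j$ there is $v\in V^\Gamma$ with $\|x_v-x_{u_a}\|_2\leq h$. Restriction to $E'$ gives $\|z(v)-z_a\|\leq\sqrt2\,h$, and so $|\phi_a(z(v))|\leq|c_a|+\sqrt2\,h$. Also $|\langle\chi_a,v\rangle|=|\langle P_\Gamma\chi_a,v\rangle|\leq p_a$. By \eqref{eq:ell},
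\[
\frac{w_jc_a}{12}\leq\frac h{\sqrt2}+\frac{w_j}6\big(|c_a|+\sqrt2\,h\big)p_a\leq h+\frac{w_j}6|c_a|p_a .
\]
We average over $a\in I_j$ and use the Cauchy--Schwarz inequality with \eqref{eq:ca} and \eqref{eq:ent}:
\[
\frac{w_jR_{M_j}}{12}\leq h+\frac{w_j}{6M_j}\cdot4R_{M_j}\sqrt{M_j}\cdot\frac{\sqrt{M_j}}{16}=h+\frac{w_jR_{M_j}}{24}.
\]
Thus $e_{N_j}(\Sigma)\geq w_jR_{M_j}/24$. Proposition \ref{pr:rad}(ii) gives $R_{M_j}\geq R_{\lceil\ln N_j\rceil}/512$, and \eqref{eq:low} follows.

To obtain \eqref{eq:single}, take $N_j=\lfloor\exp(2^j)\rfloor$ and $w_j=1/(j(j+1))$. Given $N$, let $j\geq1$ be the least integer with $2^j\geq M$. Then $N\leq N_j$ and $M\leq\lceil\ln N_j\rceil\leq2^j\leq2M$. Hence $e_N(\Sigma)\geq e_{N_j}(\Sigma)\geq2^{-15}w_jR_M$, where $j\leq\log_2(2M)$.
\end{proof}

Theorem \ref{th:main} follows from Theorem \ref{th:up} and from \eqref{eq:low} with $N_1=N$ and $w_1=1$.

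We now evaluate the number of cells for the usual classes. Let $N(\varepsilon)$ be the least $N$ such that $e_N(\Sigma)\leq\varepsilon$ for all $\Sigma\in\Sys(\G,L)$. For $\beta=l+\gamma$, with an integer $l\geq1$ and $0<\gamma\leq1$, let $\mathcal H^\beta$ consist of the functions from $\Lip$ whose partial derivatives up to order $l$ on $D$ are bounded by $1$ in absolute value, those of order $l$ being $\gamma$-H\"older with constant $1$. It is a class of nonlinearities.

\begin{theorem}\label{th:rates}
Let $L\geq2$. If $\G=\Lip$, then \eqref{eq:intro} holds. If $\G=\mathcal H^\beta$ and $2\beta\neq n$, then
\[
\ln N(\varepsilon)\asymp\varepsilon^{-\max\{2,\,n/\beta\}},\qquad\varepsilon\to0 .
\]
The implied constants depend only on $n$, $m$, $L$ and, in the second case, $\beta$.
\end{theorem}

\begin{proof}
By Theorem \ref{th:main} it is enough to find the order of $R_M$. For $M\geq2$ put $\omega_1(M)=M^{-1/2}$, $\omega_2(M)=(M^{-1}\ln M)^{1/2}$ and $\omega_n(M)=M^{-1/n}$ for $n\geq3$.

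We use the optimal matching theorem. Let $X_a,Y_a$, $a\leq M$, be random points of a fixed cube in $\R^n$, and put
\[
W=\sup_g\frac1M\sum_{a=1}^M\big(g(X_a)-g(Y_a)\big),
\]
where $g$ runs over the $1$-Lipschitz functions. If the pairs $(X_a,Y_a)$ are independent and $X_a$ has the same law as $Y_a$ for each $a$, then $\Ex W\leq C\omega_n(M)$ \cite[Theorem 3]{bl}. If all $2M$ points are independent and uniform in the cube, then $\Ex W\geq c\,\omega_n(M)$ (see \cite{akt} for $n=2$, and \cite[Section 7]{bl}). The constants depend only on $n$ and on the cube.

Given $z_1,\ldots,z_M\in D$, let $(X_a,Y_a)=(z_a,0)$ if $\tau_a=1$ and $(X_a,Y_a)=(0,z_a)$ if $\tau_a=-1$. Then $\tau_ag(z_a)=g(X_a)-g(Y_a)+\tau_ag(0)$, so $R_M(\Lip)\leq C\omega_n(M)+M^{-1/2}$. Conversely, take independent uniform points in a cube inscribed in $D$. In the definition of $W$ we may require $g(0)=0$, and then the restriction of $g$ to $D$ lies in $\Lip$. Multiplying the differences $g(X_a)-g(Y_a)$ by independent signs does not change the law of $W$. Hence $c\,\omega_n(M)\leq\Ex W\leq2R_M(\Lip)$. So $R_M(\Lip)\asymp\omega_n(M)$, which gives \eqref{eq:intro}.

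The class $\mathcal H^\beta$ has a $t$-net in the uniform norm with at most $\exp(Ct^{-n/\beta})$ elements, by the theorem of Kolmogorov and Tikhomirov (see \cite[Theorem 2.7.1]{vw}). The truncated form of Dudley's entropy bound (see, e.g., \cite{sst}) then gives, for $2\beta\neq n$,
\[
R_M(\mathcal H^\beta)\leq C\inf_{0<r<1}\Big(r+M^{-1/2}\int_r^1t^{-n/(2\beta)}\,dt\Big)\leq CM^{-\min\{1/2,\,\beta/n\}}.
\]
For the reverse estimate choose $M$ points $z_a\in D$ at mutual distances at least $r=cM^{-1/n}\leq1$. Let $\zeta$ be a smooth function supported in $\frac14D$ with $\zeta(0)=1$. For a small $c'=c'(n,\beta)>0$ and all signs $\tau_a$, the function $c'r^\beta\sum_a\tau_a\zeta((x-z_a)/r)$ on $D$ belongs to $\mathcal H^\beta$. Hence $R_M(\mathcal H^\beta)\geq c'r^\beta$. Together with Proposition \ref{pr:rad}(i), this shows that $R_M(\mathcal H^\beta)\asymp M^{-\min\{1/2,\,\beta/n\}}$.
\end{proof}

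The orders \eqref{eq:intro} also hold for the family of all systems in Proposition \ref{pr:bdd}, for any fixed $B\geq2\sqrt n$. That proposition gives the upper estimate, and the systems of Theorem \ref{th:low} belong to the family.

\begin{remark}\label{rem}
The partition must be adapted to the system, and boundedness of the data cannot be replaced by a bound in $L_2$. To see this, take $E=[0,1]$, $n=m=1$ and the system $x(\xi)=\int_0^1K(s)u(s)\,ds$ with $\|K\|_2=1$. Its trajectories are constants, and $h_2(Z,Z^\Gamma)=1-\|P_\Gamma K\|_2$.

If $\Gamma$ is fixed in advance, we can choose $K$ with values $\pm1$ and zero mean on every cell. The error then equals $1$.

Next, for $T>0$ let $K(s)=(Ts)^{-1/2}$ on $[e^{-T},1]$ and $K=0$ elsewhere. For every measurable $Q$ we have $\int_QK\,ds\leq2(\mu(Q)/T)^{1/2}$. Thus $\|P_\Gamma K\|_2^2\leq4N/T$ whenever $|\Gamma|\leq N$, and $e_N\to1$ as $T\to\infty$ for each fixed $N$.
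\end{remark}

\section{Conclusions}

For systems in $\Sys(\G,L)$, estimate \eqref{eq:fin} makes the approximation scheme of \cite{hhg} quantitative. To reach an error of order $\varepsilon$, it is enough to take $\alpha^{-1}$, $\delta$ and $\sigma$ of order $\varepsilon$ and an adapted partition with at most $e^M$ cells, where $R_M(\G)\leq\varepsilon$. By Theorem \ref{th:low}, the term $R_{\lceil\ln N\rceil}$ in \eqref{eq:fin} cannot be improved in the worst case, whatever the shapes of the cells and the values of the controls.

The same partition also serves for computing the trajectories. For $v\in V^\Gamma$, the equation $\bar x=P_\Gamma\Phi(\bar x,v)$ is a contractive system of at most $nN$ scalar equations. Its solution satisfies $\|\bar x-x_v\|_2\leq q\|\bar x-x_v\|_2+\|P_\Gamma x_v-x_v\|_2$, so by \eqref{eq:up} it differs from $x_v$ by at most $CR_{\lceil\ln N\rceil}$.

The upper estimate is an existence statement. The cells are general measurable sets, and the proof gives no efficient procedure for finding them.

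\end{document}
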